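\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newenvironment{pfof}[1]{\smallskip\noindent{\itshape Proof of #1:} }{\hfill$\square$\smallskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Convergence and Quadratic Performance Limits of Smooth Model-Free Secondary Frequency Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With quadratic reserve costs, a single controller that measures only frequency can reach the economic dispatch on every linear swing network, with an $\mathcal H_2$ bound independent of inertias and lines. This paper determines for which convex costs this remains possible. We consider all finite-dimensional, time-invariant frequency-feedback controllers, centralized or distributed, that are smooth near their operating points, contain no undamped oscillator, and are locally exponentially stabilizing for all inertias and line weights on a given graph and an open set of dampings. In this class, global convergence to the optimum on all networks is achievable if and only if the optimal dispatch is affine in the load. The same condition characterizes when the quadratic performance can be bounded independently of inertias and lines. If it fails, every optimal controller in the class produces periodic orbits, unbounded overshoot and unbounded noise amplification on a family of networks with growing inertia, even when its linearized $\mathcal H_2$ norm stays bounded. Finally, the standard broadcast and distributed averaging controllers, with any fixed gains, are linearly unstable on some network once the optimal participation factors differ at two regular loads, as happens when a generation limit becomes active.
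\end{abstract}

\section{Introduction}

Secondary frequency control restores the balance of supply and demand, and it should do so at the least cost of reserves. Two kinds of controllers address this optimal frequency regulation problem (OFRP). Primal-dual designs \cite{MZL,Kasis,Yu} handle general convex costs, but they use model data or measurements of demand or line flows. Distributed averaging \cite{SDB,ZMD,WDM} and gather-and-broadcast \cite{DG} designs measure only frequency. For quadratic costs and suitable measurement weights, their gains need no tuning to the network.

Poolla, Simpson-Porco, Monshizadeh and D\"orfler \cite{PSMD} compared these designs through $\mathcal H_2$ norms. Under uniform parameters they found that broadcast performance does not depend on inertia, lines or network size, and that distributed averaging approaches it at high gain. They identified hard constraints and convergence for non-quadratic costs as the unresolved weaknesses of averaging. Their comparison suggests a basic question: can one controller combine the general costs of primal-dual methods with the network-independent guarantees of the model-free ones?

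Two kinds of partial answers are known. D\"orfler and Grammatico \cite{DG} and Jiang, Cui, Zhang and Cort\'es \cite{JCZC} prove stability without gain restrictions when all marginal cost curves are rescaled copies of one curve. Simpson-Porco \cite{SP} allows heterogeneous strongly convex costs with barriers, provided that the controller is slow enough for the given network. These results leave open whether a better proof, or a better controller, could remove both restrictions.

We show that no controller can do so within a broad class: finite-dimensional frequency-feedback controllers that are smooth near their operating points, have no undamped internal oscillator, and are locally exponentially stabilizing on all networks. Section~\ref{sec:linear} shows that the standard controllers already fail at the linear level when participation factors vary with the load. This answers the question in \cite{PSMD} negatively in its network-independent form. A gain-scheduled broadcast controller repairs that failure and has a network-independent linearized $\mathcal H_2$ bound. Section~\ref{sec:main} proves that this repair, and every other one in the class, fails at second order unless the optimal dispatch is affine in the load. Up to a shift of set-points, the scaled-cost assumption of \cite{DG,JCZC} is therefore necessary for the whole class. Section~\ref{sec:disc} discusses the scope of the results.

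The linear argument is in the spirit of coupled stability theory \cite{CH} and uses the classical flutter instability \cite{KM}. Nonlinear converse passivity theorems \cite{KS} test finite gain against all output strictly passive systems, whereas here only swing networks on one fixed graph are available. The instability that we exploit has the normal form of the $1{:}{-2}$ resonance of Hamiltonian mechanics \cite{CDHS}. That normal form is classical. The new point is that a curved dispatch forces it to occur, whatever the controller in the class.

\section{Power Network Modeling and Quadratic Performance}

\subsection{Power Network Modeling}
Fix a connected graph with $n\ge2$ buses. As in \cite{PSMD}, angles and frequency deviations obey
\begin{equation}\label{swing}
\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+P+p+b\eta .
\end{equation}
Here $P$ is a constant injection, $p$ is the reserve power, $\eta$ is unit white noise and $b\ge0$. Angles are taken modulo the all-ones vector $\one$.

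A \emph{network} is a triple $(M,D,L)$. The inertia $M$ is any positive diagonal matrix, and $L$ is any Laplacian with positive weights on the graph. The damping $D$ lies in a fixed nonempty open set $\mathcal D$ of positive diagonal matrices. This set may be arbitrarily small, so the designer may know $D$ to any finite accuracy.

For the load $\sigma=-\one^\top P$, the OFRP is
\begin{equation}\label{ofrp}
\min_{p_i\in U_i}\ \sum\nolimits_i J_i(p_i)\quad\text{subject to}\quad \one^\top p=\sigma ,
\end{equation}
with strictly convex costs $J_i$ and intervals $U_i$. The limits are imposed in steady state. We assume that the minimizer $p_{\rm opt}(\sigma)$ exists for $\sigma$ in an open interval $I$, and call $p_{\rm opt}$ the \emph{dispatch curve}. Its components are nondecreasing, since all units respond monotonically to a common price.

\subsection{Model-Free Controllers}
We consider controllers
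\begin{equation}\label{ctrl}
\dot x=f(x,\omega),\qquad p=h(x,\omega),
\end{equation}
of any finite order, with locally Lipschitz $f,h$. They may depend on the costs, the graph and $\mathcal D$. Communication is unrestricted.

\begin{assumption}[Smooth Operating Points]\label{a1}
There is a $C^\infty$ curve $x^\star(\sigma)$, $\sigma\in I$, with $f(x^\star(\sigma),0)=0$ and $\one^\top h(x^\star(\sigma),0)=\sigma$. The maps $f,h$ are $C^\infty$ near each point $(x^\star(\sigma),0)$.
\end{assumption}

We call $\gamma(\sigma)=h(x^\star(\sigma),0)$ the \emph{allocation}. The controller is \emph{optimal} if $\gamma=p_{\rm opt}$. For $b=0$ the closed loop has the equilibrium $\omega=0$, $x=x^\star(\sigma)$, $L\theta^\star=P+\gamma(\sigma)$. Let $A(\sigma)=\partial_xf$ and $B(\sigma)=\partial_\omega f$ there.

\begin{assumption}[No Undamped Oscillator]\label{a2}
For each $\sigma\in I$, $A(\sigma)$ has no nonzero eigenvalue on the imaginary axis.
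\end{assumption}

\begin{assumption}[Local Stability]\label{a3}
For every network and every $\sigma\in I$, the closed-loop linearization is Hurwitz.
\end{assumption}

A controller satisfying Assumptions~\ref{a1}--\ref{a3} is \emph{admissible}.

An \emph{area} is a nonempty proper set $S$ of buses such that $S$ and its complement both induce connected subgraphs. Its \emph{participation factor} is $\rho_S(\sigma)=\one_S^\top\gamma'(\sigma)$. Deleting an edge from a spanning tree gives two areas, and the indicator vectors $\one_S$ obtained from all its edges span $\mathbb R^n$. Hence $\gamma$ is affine if and only if every $\rho_S$ is constant.

\subsection{System Performance}
Start the closed loop at its equilibrium and, for $b>0$, put
\begin{equation}\label{perf}
\mathcal J=b^{-2}\sup_{t\ge0}\mathbb E\,\|p(t)-\gamma(\sigma)\|^2 .
\end{equation}
We set $\mathcal J=\infty$ if the solution has finite lifetime with positive probability. For a stable linear closed loop, $\mathcal J$ is the squared $\mathcal H_2$ norm from the power disturbance to $p$. Up to normalization and a fixed diagonal weight, this is the measure used in \cite{PSMD}.

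\section{Broadcast and Averaging Algorithms with Convex Costs}\label{sec:linear}

We say that \eqref{ctrl} is of \emph{integral type} at $\sigma$ if two conditions hold. First, zero is a simple eigenvalue of $A(\sigma)$ and all others have negative real part. Second, $\one^\top a(\sigma)>0$, where
\[
a=-B^\top\psi,\qquad \psi^\top A=0,\qquad \psi^\top\tfrac{d}{d\sigma}x^\star=1 .
\]
The vector $a$ lists the weights with which the controller integrates the bus frequencies. The \emph{sensing share} of an area is $\pi_S=\one_S^\top a/\one^\top a$.

\begin{lemma}[Integral Structure]\label{lem:int}
An admissible controller is of integral type at every $\sigma\in I$.
\end{lemma}

\begin{theorem}[Matching of Sensing and Dispatch]\label{thm:match}
Let Assumption~\ref{a1} hold near $\sigma$, and let the controller be of integral type at $\sigma$. Suppose that for some area $\rho_S(\sigma)\in[0,1]$ and
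\[
\rho_S(\sigma)\ne\min\{1,\max\{0,\pi_S(\sigma)\}\}.
\]
Then for every $D$ there are $M,L$ for which the closed-loop linearization has an eigenvalue with positive real part.
\end{theorem}

All proofs are collected in the Appendix.

Let $\phi_i(\lambda)$ minimize $J_i(p_i)-\lambda p_i$ over $U_i$. The broadcast controller and the two usual forms of distributed averaging \cite{DG,SP} are
\begin{subequations}\label{std}
\begin{align}
\tau\dot\lambda&=-r^\top\omega, & p_i&=\phi_i(\lambda),\label{bc}\\
T\dot\lambda&=-W\omega-L_{\rm c}\lambda, & p_i&=\phi_i(\lambda_i),\label{da}\\
T\dot p&=-W\omega-L_{\rm c}\nabla J(p).\label{db}
\end{align}
\end{subequations}
Here $J=\sum_iJ_i$, $\tau>0$, $r$ is a vector of convex weights, $T,W$ are positive diagonal, and $L_{\rm c}$ is a connected undirected Laplacian. A load is \emph{regular} if the $\phi_i$ are smooth near its clearing price and $\sum_i\phi_i'>0$ there. For \eqref{db} we also require every $\phi_i'>0$.

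\begin{corollary}[Instability of Standard Controllers]\label{cor:std}
Suppose that $p_{\rm opt}'$ takes different values at two regular loads. Then for each controller in \eqref{std}, any fixed gains and any $D$, there is a network on which the optimal equilibrium is linearly unstable at one of these loads.
\end{corollary}

For \eqref{bc} and \eqref{da} this includes quadratic costs when one unit reaches a hard limit while others remain free. The cause is that the sensing shares are fixed while the participation factors move. The natural remedy is to schedule the weights.

\begin{proposition}[Scheduled Broadcast Performance]\label{prop:sched}
Let $\gamma$ be smooth with $\one^\top\gamma(\sigma)=\sigma$. For every $\tau>0$, the scalar controller
\begin{equation}\label{sched}
\tau\dot x=-\gamma'(x)^\top\omega,\qquad p=\gamma(x)
\end{equation}
is admissible. The squared $\mathcal H_2$ norm of its closed-loop linearization is at most
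\begin{equation}\label{bound}
\frac{\|\gamma'(\sigma)\|^2}{2\tau\min_iD_{ii}} .
\end{equation}
If $\gamma$ is affine on $\mathbb R$, the equilibrium is globally exponentially stable and \eqref{bound} also bounds $\mathcal J$.
\end{proposition}

Under uniform parameters, \eqref{bound} reduces, after normalization, to the broadcast formula of \cite{PSMD}. Judged by its linearization, \eqref{sched} with $\gamma=p_{\rm opt}$ thus solves the OFRP for every smooth dispatch curve. The next section shows that this conclusion is misleading.

\section{Performance of General Admissible Controllers}\label{sec:main}

\subsection{Resonance Caused by a Curved Allocation}

\begin{theorem}[Unavoidable Resonance]\label{thm:main}
Consider an admissible controller. Suppose that some area $S$ and load $\sigma_0\in I$ satisfy
\[
0<\rho_S(\sigma_0)<1,\qquad \rho_S'(\sigma_0)\ne0 .
\]
Then for every $D\in\mathcal D$ there are $M,L$ such that, for any $P$ with load $\sigma_0$, the networks $(M/\eps^2,D,L)$ have the following properties.
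\begin{enumerate}
\item[(i)] \textbf{Sustained Oscillation:} For $b=0$ and all small $\eps>0$, the closed loop has a nonconstant periodic orbit. On it, $\max_t\|p(t)-\gamma(\sigma_0)\|$ is of exact order $\eps$.
\item[(ii)] \textbf{Noise Amplification:} For $b=\eps$, we have $\mathcal J\to\infty$ as $\eps\to0$.
\item[(iii)] \textbf{Overshoot:} Let $b=0$ and $H>0$. For all small $\eps$ there is $\Delta P=O(\eps)$ such that, starting from the equilibrium for $P-\Delta P$, the step to $P$ gives $\sup_t\|p(t)-\gamma(\sigma_0)\|>H\|\Delta P\|$.
\end{enumerate}
\end{theorem}

The theorem is local, because $I$ may be any small interval around $\sigma_0$. The controller may saturate away from that operating point, and some units may be held at their limits.

To see the mechanism informally, take \eqref{sched} with $\tau=1$ and $p=gx+\frac12kx^2$ in local coordinates. Move the angles around a small loop whose image under $(\xi_1,\xi_2)=-(g^\top\theta,k^\top\theta)$ has zero signed area. To leading order the controller injects the energy $\oint p^\top d\theta=\frac12\oint\xi_1^2\,d\xi_2$. This vanishes when $k$ is parallel to $g$. Otherwise it is positive on a suitably oriented figure eight, and two modes in $1{:}2$ resonance trace such a figure. The proof constructs a network on which \emph{both} modes gain energy.

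\subsection{Characterization of the Achievable Costs}

\begin{theorem}[Network-Independent Regulation]\label{thm:char}
For the OFRP \eqref{ofrp}, the following are equivalent.
\begin{enumerate}
\item[(i)] The dispatch curve is affine on $I$.
\item[(ii)] Some admissible optimal controller makes every noise-free trajectory converge to the equilibrium, for every network and every load in $I$.
\item[(iii)] Some admissible optimal controller has $\sup_{M,L,b>0}\mathcal J<\infty$ for each $D\in\mathcal D$ and each load in $I$.
\end{enumerate}
\end{theorem}

Suppose that the costs are differentiable and no limit is active. Then $p_{\rm opt}(\sigma)=\bar p+c\sigma$ says that $J_i'(\bar p_i+c_i\sigma)$ is the same function of $\sigma$ for all $i$. This is the scaled-cost condition of \cite{DG,JCZC} on the operating range, up to the set-points $\bar p_i$.

Giving up exact optimality does not avoid the obstruction.

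\begin{corollary}[Constant Participation Factors]\label{cor:rigid}
Let an admissible controller, optimal or not, have the convergence property in (ii) or the performance property in (iii) of Theorem~\ref{thm:char}. If $\gamma(\sigma_2)-\gamma(\sigma_1)$ has positive entries for some $\sigma_1<\sigma_2$ in $I$, then $\gamma$ is affine on $I$.
\end{corollary}

Such a controller therefore approximates a bent dispatch curve, including one with corners, no better than the best straight line does.

\section{Discussion}\label{sec:disc}

For a curved dispatch, a guarantee valid on all networks requires leaving the admissible class, for example by measuring demand or flows as primal-dual designs do. The alternative is to restrict the networks and tune to them, as in \cite{SP}. More states, more communication and better knowledge of the damping do not help. Proposition~\ref{prop:sched} and Theorem~\ref{thm:main}(ii) also show that a linearized $\mathcal H_2$ norm can underestimate $\mathcal J$ by an unbounded factor along networks with vanishing noise.

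Smooth governor and filter dynamics can be included in \eqref{ctrl}, with the assumptions then applying to the combination. Theorem~\ref{thm:main} also holds for sinusoidal line flows at the zero-flow operating point $P=-\gamma(\sigma_0)$, since the sine changes only the $O(\eps^2)$ terms of \eqref{scaled} below.

The results have limits. The networks constructed have large inertia relative to their damping and to the speed of the controller. They refute unconditional guarantees and do not predict oscillations under a slow, well-tuned controller. We do not claim that the periodic orbit is attracting. Theorems~\ref{thm:main} and~\ref{thm:char} do not cover controllers that are nonsmooth at their operating points, or that converge more slowly than exponentially. In particular, an exactly polygonal dispatch curve violates Assumption~\ref{a1} at its corners. Theorem~\ref{thm:match} shows that a controller admissible on both sides must change its sensing shares discontinuously there. We do not decide whether such a switching controller can succeed.

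\section{Conclusions}

Among admissible frequency-feedback controllers, network-independent convergence and network-independent quadratic performance are each attainable exactly for affine dispatch curves. The obstruction is a second-order resonance that linear analysis cannot detect. It would be useful to quantify the best achievable performance when an upper bound on the inertia is known.

\section*{Appendix}

\subsection*{A. Large Inertia and Two Stiff Areas}

Let Assumption~\ref{a1} hold near $\sigma_0$. Suppose that $A(\sigma_0)$ has a simple zero eigenvalue and is otherwise stable. Write $x=x^\star(s)+Q(s)z$, where the columns of $Q(s)$ form a smooth basis of the stable subspace of $A(s)$. Taylor expansion in $(z,\omega)$ gives
\begin{equation}\label{nf}
\begin{aligned}
\dot s&=-a(s)^\top\omega+O_2,\\
\dot z&=A_0(s)z+B_0(s)\omega+O_2,\\
p&=\gamma(s)+C_0(s)z+F(s)\omega+O_2,
\end{aligned}
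\end{equation}
with $A_0$ Hurwitz and smooth remainders $O_2=O(\|z\|^2+\|\omega\|^2)$. For a scalar controller, $z$ is absent. An increasing change of parameter $s=s(\tilde s)$ preserves this form. It multiplies $\gamma'$ by $ds/d\tilde s$ and divides $a$ by it.

Let $s_0$ be the equilibrium value of $s$. Evaluate all coefficients at $s_0$, and put
\[
g=\gamma',\quad k=\gamma'',\quad \kappa=a',\quad K=L+ga^\top .
\]
On the network $(M/\eps^2,D,L)$, scale
\[
\theta=\theta^\star+\eps q,\quad \omega=\eps^2w,\quad s=s_0+\eps u,\quad z=\eps^2\zeta .
\]
If $\one^\top a\ne0$, we fix the free multiple of $\one$ in $q$ by requiring $u=-a^\top q$. For $b=0$, in the time $\eps t$, the closed loop becomes
\begin{equation}\label{scaled}
\begin{aligned}
\dot q&=w+\eps\,\frac{u\,\kappa^\top w}{\one^\top a}\one+O(\eps^2),\\
M\dot w&=-Kq+\eps\big[\tfrac12ku^2+(F-D)w+C_0\zeta\big]+O(\eps^2),\\
\eps\dot\zeta&=A_0\zeta+B_0w+O(\eps).
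\end{aligned}
\end{equation}
The remainders are smooth up to $\eps=0$ and uniform on bounded sets.

\begin{alemma}\label{lem:slow}
If $M^{-1}K$ has an eigenvalue outside $[0,\infty)$, then for small $\eps$ the linearization of \eqref{scaled} has an eigenvalue with positive real part.
\end{alemma}

\begin{pfof}{Lemma~\ref{lem:slow}}
The characteristic polynomial, multiplied by $\eps^{\dim z}$, converges to $\det(-A_0)\det(\lambda^2I+M^{-1}K)$. The limit has a root with positive real part, so Hurwitz's theorem applies.
\end{pfof}

Fix an area $S$. Let $E=[\one_S\ \one_{S^c}]$ and $e=(1,-1)^\top$, and write $\hat g=E^\top g$, and likewise $\hat a,\hat k,\hat\kappa$. Given $\hat M=\operatorname{diag}(m_1,m_2)\succ0$ and $l>0$, let $M$ spread $m_1$ evenly over $S$ and $m_2$ evenly over $S^c$. Put $L=RL_{\rm in}+L_{\rm cut}$. Here $L_{\rm in}$ has fixed positive weights on the edges within the two areas, and $L_{\rm cut}$ spreads the total weight $l$ evenly over the other edges. Then
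\[
\hat K:=E^\top KE=l\,ee^\top+\hat g\hat a^\top .
\]

\begin{alemma}\label{lem:area}
As $R\to\infty$, two eigenvalues of the pencil $K-\lambda M$ tend to those of $\hat K-\lambda\hat M$. If the latter are distinct, these two eigenvalues and their suitably normalized left and right eigenvectors are analytic in $(1/R,m_1,m_2,l)$ up to $1/R=0$. The eigenvectors tend to $E$ times those of the small pencil. The other eigenvalues, divided by $R$, tend to the $n-2$ nonzero eigenvalues of $M^{-1}L_{\rm in}$.
\end{alemma}

\begin{pfof}{Lemma~\ref{lem:area}}
Complete $E$ by a basis $Y$ of the vectors with zero sum on each area. Then $L_{\rm in}E=0$, $E^\top MY=0$ and $Y^\top L_{\rm in}Y\succ0$. In this basis only the lower right block of $K-\lambda M$ depends on $R$, and it equals $RY^\top L_{\rm in}Y+O(1)$. For bounded $\lambda$, its inverse is $O(1/R)$ and analytic in $1/R$. The Schur complement is thus $\hat K-\lambda\hat M+O(1/R)$. Hurwitz's theorem and the implicit function theorem give the first claims. The last follows from $M^{-1}K/R\to M^{-1}L_{\rm in}$.
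\end{pfof}

\subsection*{B. Proofs for Section~\ref{sec:linear}}

\begin{pfof}{Lemma~\ref{lem:int}}
Let $\mathcal A(\mu)$ be the closed-loop matrix on $(M/\mu,D,L/\mu)$, in the coordinates $(\theta\bmod\one,\omega,x)$. It is affine in $\mu$, and $\mathcal A(0)$ is block triangular. The spectrum of $\mathcal A(0)$ consists of that of $A$, one further zero, and nonzero imaginary pairs. Assumption~\ref{a3} and continuity show that $A$ has no eigenvalue with positive real part.

Since $A\,dx^\star/d\sigma=0$ and $dx^\star/d\sigma\ne0$, zero is an eigenvalue of $A$. Let $m\ge1$ be its algebraic multiplicity. Dividing the $n$ frequency rows of $\mathcal A(\mu)$ by $\mu$ and multiplying the $n-1$ angle columns by $\mu$ gives $\mathcal A(1)$. Hence $\det\mathcal A(\mu)=\mu\det\mathcal A(1)$, with $\det\mathcal A(1)\ne0$. The characteristic polynomial is therefore
\[
\lambda^{m+1}\chi_0(\lambda)+\mu\chi_1(\lambda,\mu),\qquad \chi_0(0)\chi_1(0,0)\ne0 .
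\]
Substitute $\lambda=\mu^{1/(m+1)}y$, divide by $\mu$ and let $\mu\to0$. The limit is $\chi_0(0)y^{m+1}+\chi_1(0,0)$. If $m\ge2$, it has a root with positive real part, contrary to Assumption~\ref{a3}. So $m=1$, and Assumption~\ref{a2} places all other eigenvalues in the open left half-plane.

If $\one^\top a=0$, then $s+a^\top\theta$ is well defined modulo rotations and is conserved by the linearization. This contradicts Assumption~\ref{a3}. The adjugate of $L$ is a positive multiple of $\one\one^\top$, and $\one^\top g=1$, so $\det K$ has the sign of $\one^\top a$. If it were negative, $M^{-1}K$ would have a negative eigenvalue, which Lemma~\ref{lem:slow} excludes.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:match}}
The off-diagonal entries of $\hat K$ are $l_1-l$ and $l_2-l$, where
\[
l_1=(\one^\top a)\rho_S(1-\pi_S),\qquad l_2=(\one^\top a)(1-\rho_S)\pi_S .
\]
The hypothesis gives $l_1\ne l_2$ and $\max\{l_1,l_2\}>0$. Choose $l>0$ strictly between them, with both diagonal entries of $\hat K$ nonzero. The off-diagonal entries then have opposite signs.

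If both diagonal entries are positive, take $m_i=\hat K_{ii}$. Then $\hat M^{-1}\hat K$ has nonreal eigenvalues. If one is negative, make the corresponding mass so small that the trace is negative. In both cases there is an eigenvalue outside $[0,\infty)$. Apply Lemma~\ref{lem:area} with $R$ large, and then Lemma~\ref{lem:slow}.
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:std}}
Assumption~\ref{a1} holds near a regular load. For \eqref{bc}, $A=0$ and $a$ is a positive multiple of $r$. For \eqref{da} and \eqref{db}, $A$ equals $-T^{-1}L_{\rm c}$ and $-T^{-1}L_{\rm c}\nabla^2J$ respectively. Each is similar to a symmetric negative semidefinite matrix with a one-dimensional kernel. Its left null vector is $T\one$, so $a$ is a positive multiple of $W\one$.

All three controllers are thus of integral type, with sensing shares independent of the load. Some $\rho_S\in[0,1]$ differs between the two loads, so Theorem~\ref{thm:match} applies at one of them.
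\end{pfof}

\begin{pfof}{Proposition~\ref{prop:sched}}
Assumptions~\ref{a1} and~\ref{a2} hold with $x^\star(\sigma)=\sigma$ and $A=0$. In the error coordinates $(L^{1/2}\theta,M^{1/2}\omega,\sqrt\tau x)$, the state and noise matrices of the linearization satisfy
\begin{align*}
\mathcal A+\mathcal A^\top&=-2\operatorname{diag}(0,M^{-1}D,0),\\
\mathcal B\mathcal B^\top&=\operatorname{diag}(0,M^{-1},0).
\end{align*}
If $\omega\equiv0$, then $L\theta=\gamma'(\sigma)x$. Summing the entries gives $x=0$, and so $L\theta=0$. By LaSalle's principle, $\mathcal A$ is Hurwitz.

The matrix $\Sigma=I/(2\min_iD_{ii})$ satisfies $\mathcal A\Sigma+\Sigma\mathcal A^\top+\mathcal B\mathcal B^\top\preceq0$. It therefore dominates the controllability Gramian, which gives \eqref{bound}. For affine $\gamma$, the closed loop equals its linearization.
\end{pfof}

\subsection*{C. Proofs for Section~\ref{sec:main}}

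\begin{pfof}{Theorem~\ref{thm:main}}
By Lemma~\ref{lem:int}, the form \eqref{nf} holds. Theorem~\ref{thm:match} gives $\pi_S=\rho_S$ near $\sigma_0$. Reparametrize with $ds/d\tilde s=(\one^\top a)^{1/2}$ and drop the tilde. Then $E^\top a(s)=E^\top\gamma'(s)$ near $s_0$. By the hypotheses on $\rho_S$,
\begin{equation}\label{coll}
\hat a=\hat g\in\mathbb R^2_{>0},\qquad \hat\kappa=\hat k\notin\operatorname{span}\hat g .
\end{equation}

\emph{Step 1: Modal equations.}
Suppose for now that $M^{-1}K$ has eigenvalues $\Omega_j^2$ with
\begin{equation}\label{freq}
\begin{gathered}
\Omega_1=1,\qquad \Omega_2=2,\\
\Omega_j>2\Omega_{j-1}\ \text{ and }\ \Omega_j\notin\mathbb Z\quad(j\ge3).
\end{gathered}
\end{equation}
Let $v_j,\ell_j$ be real right and left eigenvectors of $K-\lambda M$, with $\ell_j^\top Mv_j=1$. Define the modal coefficients
\[
a_j=a^\top v_j,\quad \kappa_j=\kappa^\top v_j,\quad g_j=\ell_j^\top g,\quad k_j=\ell_j^\top k .
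\]
Put $D_{\rm e}=D-F+C_0A_0^{-1}B_0$, $\delta_j=\ell_j^\top D_{\rm e}v_j$ and $\xi=\zeta+A_0^{-1}B_0w$.

Since $K\one=(\one^\top a)g$, we have $\ell_j^\top M\one=(\one^\top a)g_j/\Omega_j^2$. In the variables $c_j=\ell_j^\top M(q-iw/\Omega_j)$, system \eqref{scaled} therefore reads
\begin{equation}\label{modal}
\dot c_j=i\Omega_jc_j+\eps\big[G_j(c)+O(\|\xi\|)+O(\eps)\big],
\end{equation}
where
\begin{gather*}
G_j=\frac{g_j}{\Omega_j^2}\,u\,\kappa^\top w-\frac{i}{\Omega_j}\Big(\frac{k_j}2u^2-\ell_j^\top D_{\rm e}w\Big),\\
u=-\tfrac12\sum_ma_m(c_m+\bar c_m),\quad
w=\tfrac i2\sum_m\Omega_m(c_m-\bar c_m)v_m .
\end{gather*}
Let $\Omega=\operatorname{diag}(\Omega_j)$, and let $G_j^{\rm av}(c)$ be the time average of $e^{-i\Omega_jt}G_j(e^{i\Omega t}c)$. By \eqref{freq}, the frequencies are distinct, and the only relation expressing one as a sum of two is $\Omega_2=\Omega_1+\Omega_1$. Collecting the resonant monomials gives
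\begin{equation}\label{avg}
\begin{aligned}
G_1^{\rm av}&=-\tfrac12\delta_1c_1-i\alpha\,\bar c_1c_2,\\
G_2^{\rm av}&=-\tfrac12\delta_2c_2-i\beta\,c_1^2,
\end{aligned}
\end{equation}
and $G_j^{\rm av}=-\frac12\delta_jc_j$ for $j\ge3$. The coefficients are
\begin{equation}\label{ab}
\begin{aligned}
\alpha&=\tfrac14\big[g_1(2a_1\kappa_2-a_2\kappa_1)+k_1a_1a_2\big],\\
\beta&=\tfrac1{16}\,a_1(g_2\kappa_1+k_2a_1).
\end{aligned}
\end{equation}
Steps 2--4 construct $M,L$ satisfying \eqref{freq} and
\begin{equation}\label{signs}
\alpha\beta<0,\qquad \delta_1>0,\qquad\delta_2>0 .
\end{equation}

\emph{Step 2: The sign condition for two areas.}
By \eqref{coll}, $\hat K$ is the Gram matrix of $(g_S,\sqrt l)$ and $(g_{S^c},-\sqrt l)$, where $\hat g=(g_S,g_{S^c})$. As $l$ runs over $(0,\infty)$, the angle between these vectors increases from $0$ to $\pi$ with positive derivative.

Let $o_1=(\cos\varphi,\sin\varphi)^\top$, $o_2=(-\sin\varphi,\cos\varphi)^\top$ and $\Theta=o_1o_1^\top+\Lambda o_2o_2^\top$, with $\Lambda$ near $4$. There is a unique $l>0$, analytic in $(\varphi,\Lambda)$, with
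\[
\hat K_{12}/(\hat K_{11}\hat K_{22})^{1/2}=\Theta_{12}/(\Theta_{11}\Theta_{22})^{1/2}.
\]
Set $m_i=\hat K_{ii}/\Theta_{ii}$. Then $\hat M^{-1/2}\hat K\hat M^{-1/2}=\Theta$. The small pencil thus has eigenvalues $1,\Lambda$, with left and right eigenvectors $\hat v_j=\hat M^{-1/2}o_j$.

Take $\Lambda=4$, and let $l_{\max}=\max_\varphi l$. Since $\hat v_2(\varphi+\pi)=-\hat v_2(\varphi)$, we can make $\hat v_2$ orthogonal to any prescribed vector.

In this step the modal coefficients refer to the small pencil. By \eqref{coll}, $a_j=g_j=\hat g^\top\hat v_j$ and $\kappa_j=k_j=\hat k^\top\hat v_j$. So \eqref{ab} becomes
\[
\alpha=\tfrac12g_1^2k_2,\qquad \beta=\tfrac1{16}g_1(g_2k_1+g_1k_2).
\]
Write $\hat k=\nu_1\hat g+\nu_2e$, where $\nu_2\ne0$, and put $e_j=e^\top\hat v_j$. Choose $y_2\ne0$ with
\[
\nu_1y_2\le0,\qquad |y_2|\,(|\nu_1|+|y_2|)<\nu_2^2/l_{\max},
\]
and choose $\varphi$ with $\hat v_2\perp\hat k-y_2\hat g$. Then $k_2=y_2g_2$. We have $g_2\ne0$, since $\hat v_2$ cannot be orthogonal to both $\hat g$ and $\hat k$. Also $\nu_2e_2=(y_2-\nu_1)g_2\ne0$.

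The relation $\hat v_1^\top\hat K\hat v_2=0$ reads $le_1e_2+g_1g_2=0$. If $g_1=0$, it would force $e_1=0$ and so $\hat v_1=0$. Hence $g_1\ne0$, and
\[
y_1:=\frac{k_1}{g_1}=\nu_1+\nu_2\frac{e_1}{g_1}=\nu_1+\frac{\nu_2^2}{l(\nu_1-y_2)} .
\]
By the choice of $y_2$, we have $y_1y_2<0$ and $|y_1|>|y_2|$. Therefore
\[
\alpha\beta=\tfrac1{32}\,g_1^4g_2^2\,y_2(y_1+y_2)<0 .
\]

\emph{Step 3: Lifting to the given graph.}
Keep $\varphi$ fixed. Choose a spanning tree in each of the two areas. Give their $n-2$ edges the weights $\Gamma,\dots,\Gamma^{n-2}$ in $L_{\rm in}$, and give all other internal edges weight one. The incidence vectors of the tree edges are independent. By the Courant--Fischer theorem, the $j$th nonzero eigenvalue of $M^{-1}L_{\rm in}$ therefore lies between two constant positive multiples of $\Gamma^j$. Fix $\Gamma$ so large that consecutive ratios exceed $5$.

By Lemma~\ref{lem:area}, the ratio of the two bounded eigenvalues is analytic in $(1/R,\Lambda)$ and equals $\Lambda$ at $1/R=0$. The implicit function theorem gives an analytic $\Lambda(R)\to4$ for which the ratio is exactly $4$. Multiplying $M$ by the smallest eigenvalue, which tends to $1$, gives $\Omega_1=1$ and $\Omega_2=2$.

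For large $R$, the other eigenvalues are simple and real, and they satisfy the inequalities in \eqref{freq}. Each is analytic and unbounded in $R$, so it is a perfect square for at most countably many $R$. Thus \eqref{freq} holds for arbitrarily large $R$.

For $j=1,2$, both $v_j$ and $\ell_j$ tend to $E\hat v_j$. Hence $\alpha,\beta$ tend to their values in Step~2, and $\ell_j^\top Dv_j$ has a positive limit. Fix $R$ such that \eqref{freq} holds, $\alpha\beta<0$, and $\ell_j^\top Dv_j>0$ for $j=1,2$.

\emph{Step 4: Positive modal damping.}
We apply Fenichel's theorem \cite{Fen} to \eqref{scaled}, whose fast matrix $A_0$ is Hurwitz. Over any fixed ball in $(q,w)$ and for small $\eps$, it gives a locally invariant graph $\zeta=Z(q,w,\eps)$ containing the equilibrium. The map $Z$ is $C^3$ up to $\eps=0$, where it equals $-A_0^{-1}B_0w$. On this graph $\xi=O(\eps)$, so
\begin{equation}\label{red}
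\dot c=i\Omega c+\eps G(c)+O(\eps^2).
\end{equation}
The linearization of \eqref{red} has the eigenvalues $i\Omega_j-\frac12\eps\delta_j+O(\eps^2)$. Assumption~\ref{a3} forces $\delta_j\ge0$.

Repeat this argument with the damping $(1-\mu)D$, which lies in $\mathcal D$ for small $\mu>0$. The modes do not depend on the damping, so $\delta_j\ge\mu\,\ell_j^\top Dv_j>0$ for $j=1,2$. This proves \eqref{signs}.

\emph{Step 5: Proof of (i).}
We seek a solution of \eqref{red} with period $T=2\pi(1+\eps\nu)$ and initial value $c=(r,c_2,\dots,c_n)$, $r>0$. There are $2n$ real unknowns $(r,\nu,c_2,\dots,c_n)$. Divide the equations $c_j(T)-c_j(0)=0$ by $2\pi\eps$ for $j=1,2$. By variation of constants, the resulting system is $C^1$ up to $\eps=0$, where it reads
\begin{align*}
i\Omega_j\nu c_j+\frac1{2\pi}\int_0^{2\pi}\!e^{-i\Omega_jt}G_j(e^{i\Omega t}c)\,dt&=0\quad(j\le2),\\
(e^{2\pi i\Omega_j}-1)c_j&=0\quad(j\ge3).
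\end{align*}
The last equations give $c_j=0$ for $j\ge3$ and make the Jacobian block triangular. The averaged integrals then equal \eqref{avg}.

The first equation gives $c_2=(\nu+i\delta_1/2)/\alpha$. The real and imaginary parts of the second become
\[
\nu(\delta_1+\tfrac12\delta_2)=0,\qquad 2\nu^2-\tfrac14\delta_1\delta_2=\alpha\beta r^2 .
\]
By \eqref{signs}, these have the nondegenerate solution $\nu=0$, $r^2=-\delta_1\delta_2/(4\alpha\beta)$. Take the ball in Step~4 large enough to contain the corresponding orbit. The implicit function theorem then gives a periodic solution for all small $\eps$.

In the original variables,
\begin{equation}\label{out}
p-\gamma(s_0)=\eps gu+O(\eps^2).
\end{equation}
The first harmonic of $u$ has amplitude $|a_1|r+O(\eps)$, and $a_1\ne0$ because $\beta\ne0$. This proves (i).

\emph{Step 6: Pathwise averaging.}
We return to the full system \eqref{scaled}. From now on, $t$ denotes $\eps^2$ times the original time. For $b=\eps$, the noise adds the increment $d\mathsf W$ of a standard Brownian motion to $M\,dw$. There is no It\^o correction, since the coordinate changes are nonlinear only in $x$, which has finite variation.

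We start from $w=0$, $\zeta=0$ and a fixed $q$. The rotating variables $C^\eps=e^{-i\Omega t/\eps}c$ satisfy
\begin{multline}\label{rot}
C^\eps(t)=C(0)+N^\eps(t)\\
+\int_0^t\big[e^{-i\Omega r/\eps}G(e^{i\Omega r/\eps}C^\eps)+O(\|\xi\|+\eps)\big]dr,
\end{multline}
where $N_j^\eps(t)=-\frac i{\Omega_j}\int_0^te^{-i\Omega_jr/\eps}\ell_j^\top d\mathsf W$. For $b=0$, put $N^\eps=0$.

Suppose that $N^\eps\to N$ uniformly and that the solution of
\begin{equation}\label{lim}
C(t)=C(0)+N(t)+\int_0^tG^{\rm av}(C)\,dr
\end{equation}
exists on $[0,T]$. We claim that $C^\eps\to C$ uniformly on $[0,T]$, with $\zeta$ bounded.

Stop the solution when $\|C^\eps\|$ reaches $R_1=1+\max\|C\|$ or $\|\zeta\|$ reaches a constant $R_2$. Up to that time, \eqref{rot} shows that the $C^\eps$ are equicontinuous. Hence $w$ varies by $o(1)$ over intervals of length $\eps^{3/2}$. Extend $w$ by zero to negative times. Then
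\[
\zeta(t)=\int_0^\infty e^{A_0r}B_0\,w(t-\eps^2r)\,dr+O(\eps).
\]
Since $A_0$ is Hurwitz, $\xi\to0$ uniformly. In particular, the level $R_2$ is not reached for small $\eps$ if it was chosen large relative to $R_1$.

Each nonresonant term in \eqref{rot} is a bounded equicontinuous function times $e^{i\nu r/\eps}$ with $\nu\ne0$. Approximation by step functions shows that its integral tends to zero uniformly. Gronwall's inequality now gives $C^\eps\to C$, so $R_1$ is not reached either. This proves the claim.

The same oscillation argument and \eqref{out} give
\begin{equation}\label{cost}
\frac1{\eps^2}\!\int_0^T\!\|p-\gamma(s_0)\|^2dt\to\frac{\|g\|^2}2\sum_ja_j^2\!\int_0^T\!|C_j|^2dt .
\end{equation}

\emph{Step 7: Blow-up of the averaged equation.}
The components $j\ge3$ of \eqref{lim} are linear and decoupled. Since $\alpha\beta<0$, we may set $C_1=\sqrt{-2/(\alpha\beta)}\,X_1$ and $C_2=(2i/\alpha)X_2$. The drift of $X\in\mathbb C^2\simeq\mathbb R^4$ is then
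\[
\big(2\bar X_1X_2,\ X_1^2\big)-\tfrac12(\delta_1X_1,\delta_2X_2).
\]
Its quadratic part is the gradient of the cubic $V(X)=\operatorname{Re}(\bar X_1^2X_2)$. Let $\tilde N$ be the driving path in these coordinates.

Choose a regular value $V_0>0$ of $V$ on the unit sphere, smaller than its maximum. Define
\[
\mathcal K=\{Y:\ V(Y)>V_0\|Y\|^3,\ \|Y\|>R_0\}.
\]
Suppose that $X(t_0)\in\mathcal K$ and $\|\tilde N(t)-\tilde N(t_0)\|\le1$ on $[t_0,t_0+1]$. Then $Y=X-\tilde N+\tilde N(t_0)$ satisfies $\dot Y=\nabla V(Y)+O(1+\|Y\|)$. Write $\nabla_{\rm s}$ for the gradient on the unit sphere. For $R_0$ large,
\begin{align*}
\tfrac d{dt}V(Y/\|Y\|)&=\|Y\|\,\|\nabla_{\rm s}V\|^2+O(1)>0,\\
\tfrac d{dt}\|Y\|&=3V(Y)/\|Y\|+O(\|Y\|)\ge2V_0\|Y\|^2 .
\end{align*}
The first inequality holds on the conical boundary of $\mathcal K$, and the second on its closure. So $Y$ stays in $\mathcal K$. Taking also $R_0>1/V_0$, it blows up at a time $T_*<t_0+1$.

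Moreover, $\int_0^{T_*}|X_1|^2dt=\infty$. Otherwise $X_2$ would be bounded, and then so would $X_1$ by Gronwall's inequality. Since $a_1\ne0$, the limit in \eqref{cost} tends to infinity as $T\uparrow T_*$.

\emph{Step 8: Proof of (ii).}
Here $C(0)=0$. The processes $N^\eps$ are centered Gaussian, with $\mathbb E\|N^\eps(t)-N^\eps(t')\|^4=O(|t-t'|^2)$ uniformly in $\eps$. As the $\Omega_j$ are positive and distinct, their covariances converge to those of independent nondegenerate complex Brownian motions $N_j$. Thus $N^\eps\to N$ in law on $[0,2]$.

Until it leaves a fixed compact neighborhood of the equilibrium in the original variables, the closed-loop solution is a measurable function of $N^\eps$. Along any sequence $\eps\to0$, Skorokhod's representation theorem therefore lets us assume that $N^\eps\to N$ uniformly, almost surely.

Pick $X^\circ\in\mathcal K$. Choose the driving path for which $X(t)=tX^\circ$ on $[0,1]$, and extend that path as a constant on $[1,2]$. Every uniformly close path satisfies the hypotheses of Step~7 with $t_0=1$. Wiener measure has full support, so this event has positive probability.

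On this event, Steps~6 and~7 show that
\[
\eps^{-2}\int_0^{\min\{2,\,t_{\rm exit}\}}\|p-\gamma(s_0)\|^2dt\to\infty ,
\]
where $t_{\rm exit}$ is the exit time from the neighborhood. By Fatou's lemma, the expectation of this quantity tends to infinity. The expectation is at most $2\mathcal J$, which proves (ii).

\emph{Step 9: Proof of (iii).}
Take $N=0$, $X(0)=(r,0)$ with $r>0$, and $C_j(0)=0$ for $j\ge3$. These data are real, so $w(0)=0$. With $z(0)=0$, the initial state is the equilibrium for the injection $L\theta(0)-\gamma(s(0))$. This differs from $P$ by $\Delta P=O(\eps)$.

The solution of $\dot X=\nabla V(X)$ from $(1,0)$ is real, conserves $X_1^2-2X_2^2$, and has $X_2\to\infty$. Its direction tends to $(\sqrt2,1)/\sqrt3$, which maximizes $V$ on the sphere. As $r\to\infty$, the rescaled damped solution $X(t/r)/r$ converges to this solution on compact intervals of existence. So for a fixed large $r$, the damped solution enters $\mathcal K$ and blows up at a finite time $T_*$.

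By Step~7 and \eqref{cost}, $\eps^{-1}\sup_t\|p(t)-\gamma(s_0)\|\to\infty$. Since $\|\Delta P\|/\eps$ stays bounded, (iii) follows.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:char}}
If (i) holds, extend $p_{\rm opt}$ affinely to $\mathbb R$. Proposition~\ref{prop:sched} then gives (ii) and (iii).

Conversely, assume (ii) or (iii). By Theorem~\ref{thm:main}, $\rho_S'=0$ wherever $0<\rho_S<1$. Monotonicity of $p_{\rm opt}$ gives $0\le\rho_S\le1$. A point where $\rho_S\in\{0,1\}$ is thus an extremum, and $\rho_S'=0$ there too. Every $\rho_S$ is therefore constant, which is (i).
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:rigid}}
By the mean value theorem, each $\rho_S$ takes some value $\rho^\circ\in(0,1)$. By Theorem~\ref{thm:main}, $\rho_S'=0$ wherever $0<\rho_S<1$. The set $\{\rho_S=\rho^\circ\}$ is therefore open as well as closed in $I$, so it equals $I$. Hence $\gamma$ is affine.
\end{pfof}

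\end{document}
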